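# CONSISTENCY OF PROXMAR WITHOUT U-PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ProxMAR estimates causal means under unmeasured confounding when the outcome proxy is missing at random. It combines three missing-data corrections with two bridge learners, NMMR and DFPV. The existing consistency proof for NMMR passes through a U-process deviation inequality, a full-data benchmark, and a separate comparison of quadratic criteria for each correction. We give a shorter, self-contained proof that works only with sample means. One elementary inequality reduces the error of a Hilbert-valued mean to an ordinary scalar empirical process, and a single argument then handles all three corrections. The proof gives the full theorem and shows that two of its complexity hypotheses are redundant. We also prove the companion DFPV theorem, with the same error bounds, by applying one minimization inequality twice.

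## 1 INTRODUCTION

Proximal causal inference expresses a causal mean as the average of a bridge function that solves a conditional moment equation (Miao et al., 2018). The bridge can be learned by neural maximum moment restriction (NMMR; Mastouri et al., 2021; Kompa et al., 2022) or by deep feature proxy variables (DFPV; Xu et al., 2021). Anonymous (2026), cited below as [S], adapts both learners to a missing outcome proxy through imputation (IMP), inverse probability weighting (IPW; Horvitz & Thompson, 1952), and augmented weighting (AIPW; Robins et al., 1994). Theorems 1 and 2 of [S] state that the six resulting estimators are consistent.

The main probabilistic task is uniform convergence of the NMMR criterion, which is a V-statistic. In [S] this is derived from a U-process bound of Kompa et al. (2022). Other available uniform laws start from different hypotheses, such as continuity in a finite-dimensional parameter (Newey & McFadden, 1994; Li et al., 2026) or metric entropy of a vector-valued class (Park & Muandet, 2022). The hypothesis in [S] concerns instead the Rademacher complexity of scalar sections of the V-statistic kernel.

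We work with the Hilbert-valued mean whose squared norm is the criterion. This representation is standard (Muandet et al., 2020; Zhang et al., 2020), and arguing with unsquared norms is familiar from minimum-distance estimation (Chérief-Abdellatif & Alquier, 2019). For an empirical measure $P_N$, a bounded Hilbert-valued function $g$, and $D=(P_N-P)g$,

$$
\|D\|^2=(P_N-P)\langle D,g(\cdot)\rangle\le 2\sup_{\xi'}|\langle D,g(\xi')\rangle|
=2\sup_{\xi'}\big|(P_N-P)\langle g(\cdot),g(\xi')\rangle\big|. \tag{1}
$$

The functions on the right are the sections that the hypothesis controls. Phillips & Tai (2018) used this inequality to compare two notions of coreset error. Here it is applied uniformly over weighted residuals, where it takes the place of U-process theory.

This note makes three contributions. First, it proves the NMMR theorem directly from (1). Second, it removes the separate complexity assumptions on the oracle IPW and AIPW classes. Third, it condenses the DFPV proof. That last argument keeps the two-stage strategy of Xu et al. (2021) and [S], so the gain there is one of economy.

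## 2 PROBLEM FORMULATION AND NOTATION

This section fixes the target and writes the three corrections as one formula.

### 2.1 Causal target and proximal bridge

The variables are an outcome $Y$, a treatment $A$, covariates $X$, a treatment proxy $Z$, and an outcome proxy $W$. Put $L=(A,Z,X)$ and $L^+=(L,Y)$. The target is $\beta(a)=\mathbb E\,Y(a)$. For a candidate bridge $h$, write

$$
b_a(h)=\mathbb E\,h(W,a,X).
$$

A valid bridge solves $\mathbb E\{Y-h(W,A,X)\mid L\}=0$ and, under the proximal identification conditions, has $b_a(h)=\beta(a)$. The proofs of the two theorems do not need this identification result, because their separation and transfer hypotheses are already phrased in terms of $\beta(a)$.

### 2.2 Observed data and the three corrections

Let $\delta$ indicate that $W$ is observed. The complete records $\Xi_i=(W_i,L_i^+,\delta_i)$, $i\le n$, are i.i.d. with law $P$.

**Assumption M** ([S, Assumption 2]). *We have $W\perp\!\!\!\perp\delta\mid L^+$ and $e(L^+):=\Pr(\delta=1\mid L^+)\ge\varepsilon>0$.*

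For a scalar or vector function $s(W,L^+)$, let $m_s=\mathbb E(s\mid L^+)$. Given functions $\pi>0$ and $m$ of $L^+$, define

$$
T_{\pi,m}(s)=m+\frac{\delta}{\pi}(s-m),\qquad
\rho_{\pi,m}(s)=\Big(1-\frac e\pi\Big)(m-m_s). \tag{2}
$$

Each correction is a choice of $(\pi,m)$:

| Variant | Oracle correction $T$ | Fitted correction $\widehat T$ |
|---|---|---|
| IMP | $(1,m_s)$ | $(1,\widehat m_s)$ |
| IPW | $(e,0)$ | $(\widehat e,0)$ |
| AIPW | $(e,m_s)$ | $(\widehat e,\widehat m_s)$ |

One variant is fixed throughout, and $\rho(s)$ denotes the remainder in (2) at its fitted pair.

We write $P_S$ for the average over an index set $S$ and $|\cdot|$ for the Euclidean norm. The integral $Pf$, the norms $\|f\|_q=(P|f|^q)^{1/q}$, and conditional means given $L$ or $L^+$ refer to a fresh record, with all fits held fixed. As in [S], suprema and fits are assumed measurable, and one regular conditional law of $W$ given $L^+$ defines every $m_s$.

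## 3 THE ESTIMATORS

ProxMAR uses fixed numbers of outer and inner folds. The folds are independent of the data and their sizes diverge. We condition on the partitions. Since the final estimate is a convex combination of the outer-fold estimates, it suffices to analyze one outer fold.

Let $\mathcal I$ be its evaluation set and $\mathcal T$ its training set, with $N=|\mathcal T|$ and inner folds $\mathcal B_1,\dots,\mathcal B_R$. A superscript $\ell\in\{1,\dots,R\}$ marks nuisances fitted on $\mathcal T\setminus\mathcal B_\ell$, and a superscript $0$ marks those fitted on all of $\mathcal T$. Inside $P_{\mathcal T}$, a record in $\mathcal B_\ell$ uses the fits with superscript $\ell$. All fits are jointly independent of the records in $\mathcal I$.

### 3.1 ProxMAR-NMMR

Let $\kappa$ be a bounded measurable kernel with a separable reproducing kernel Hilbert space, whose norm is $\|\cdot\|_\kappa$. Put $\varphi=\kappa(L,\cdot)$. Rescaling the kernel and the penalty together, we may assume $\|\varphi\|_\kappa\le1$. For $\theta\in\Theta$, let $r_\theta=Y-h_\theta(W,A,X)$. By the reproducing property, the population criterion and the corrected V-statistic are

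$$
\mathcal R(\theta)=\|P(r_\theta\varphi)\|_\kappa^2,\qquad
\widehat{\mathcal R}(\theta)=\|P_{\mathcal T}\{\widehat T(r_\theta)\varphi\}\|_\kappa^2. \tag{3}
$$

The fit $\widehat\theta$ approximately minimizes $\widehat{\mathcal R}(\theta)+\lambda|\theta|^2$. With $\widehat h_a=h_{\widehat\theta}(W,a,X)$, the fold estimate is

$$
\widehat\beta_{\rm NMMR}(a)=P_{\mathcal I}\,\widehat T^0(\widehat h_a).
$$

Fitted probabilities are truncated below at a constant $\underline e\in(0,\varepsilon)$.

### 3.2 ProxMAR-DFPV

The bridge model is linear in the proxy feature, so we can write

$$
h_\eta(w,a,x)=u^\top\{\psi_A(a)\otimes\phi_X(x)\otimes\psi_\omega(w)\}=:c_\eta(a,x)^\top\psi_\omega(w).
$$

Here $\eta$ collects all bridge parameters, including $u$ and $\omega$. Parameters range over deterministic sets. For DFPV, these sets and the law $P$ may depend on $n$.

For each $\omega$, Stage 1 estimates $\mu_\omega=\mathbb E(\psi_\omega\mid L)$ by a function $\widehat\mu_\omega$ of the form $V\Phi_\vartheta(L)$. It approximately minimizes

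$$
P_{\mathcal T}|\widehat T(\psi_\omega)-V\Phi_\vartheta|^2+\lambda_1\|V\|_F^2. \tag{4}
$$

Put $f_\eta=c_\eta(A,X)^\top\widehat\mu_\omega(L)$. Stage 2 selects $\widehat\eta$ by approximately minimizing

$$
P_{\mathcal T}(Y-f_\eta)^2+\lambda_2|u|^2. \tag{5}
$$

The fold estimate is $\widehat\beta_{\rm DFPV}(a)=P_{\mathcal I}G_a$, where $G_a=c_{\widehat\eta}(a,X)^\top\widehat\mu_{\widehat\omega}(L)$.

## 4 STATISTICAL PROPERTIES

Every assumption below is a hypothesis of the corresponding theorem in [S], or a weakening of one. Its origin is given in brackets.

**Consistency of ProxMAR-NMMR.** Let $r_{\theta,M}$ be $r_\theta$ clipped to $[-M,M]$, and let $l$ denote the $L$-component of a record $\xi$. Define

$$
\mathcal S_M=\{\xi\mapsto r_{\theta,M}(\xi)\,r_{\theta,M}(\xi')\,\kappa(l,l'):\ \theta\in\Theta,\ \xi'\in\operatorname{supp}P\},
$$

$$
\mathfrak R_N(\mathcal S_M)=\mathbb E\sup_{f\in\mathcal S_M}\frac1N\sum_{i=1}^N\sigma_if(\Xi_i),
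$$

where the $\sigma_i$ are independent uniform signs, independent of the data.

**Assumption N1** (Residual class; [S, C.1–C.3]). *There is an $F$ with $\sup_\theta|r_\theta|\le F$ a.s. and $PF^2<\infty$. For every fixed $M$, $\mathfrak R_N(\mathcal S_M)\to0$.*

**Assumption N2** (Specification and fitting; [S, C.4, Equation 54]). *Some $\theta_0\in\Theta$ with $|\theta_0|<\infty$ has $\mathbb E(r_{\theta_0}\mid L)=0$. Also $0\le\lambda\to0$, and $\widehat\theta$ attains the penalized infimum up to $o_p(1)$.*

**Assumption N3** (Training nuisances; [S, C.6, Equations 63, 70, 71]). *Put $\Gamma_\theta=\widehat T(r_\theta)-T(r_\theta)$. The condition for the chosen variant holds.*

- *IMP:* $\sup_\theta P_{\mathcal T}\{(1-\delta)(\widehat m_{r_\theta}-m_{r_\theta})^2\}=o_p(1)$.
- *IPW:* $P_{\mathcal T}(\widehat e-e)^2=o_p(1)$.
- *AIPW: for each inner fold $\ell$, the functions $\Gamma^\ell_\theta$ are integrable, and*
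$$
\sup_\theta\|\rho^\ell(r_\theta)\|_1=o_p(1),\qquad
\sup_\theta\|(P_{\mathcal B_\ell}-P)(\Gamma^\ell_\theta\varphi)\|_\kappa=o_p(1).
$$

**Assumption N4** (Evaluation at $a$; [S, Equations 16, 64, C.10–C.12]). *For every $t>0$,*

$$
\inf\{\mathcal R(\theta):|b_a(h_\theta)-\beta(a)|\ge t\}>0, \tag{6}
$$

*where $\inf\varnothing=\infty$. There is an $F_a$ with $\sup_\theta|h_\theta(W,a,X)|\le F_a$ a.s. and $PF_a^2<\infty$. With $q=m_{\widehat h_a}$ and its estimate $\widehat q=\widehat m^0_{\widehat h_a}$, the condition for the chosen variant holds.*

- *IMP:* $\|\widehat q-q\|_2=o_p(1)$.
- *IPW:* $P_{\mathcal I}(\widehat e^{\,0}-e)^2=o_p(1)$.
- *AIPW:* $\|\rho^0(\widehat h_a)\|_1=o_p(1)$ *and* $\|\widehat q\|_2=O_p(1)$.

**Theorem 1.** *For each of IMP, IPW, and AIPW, Assumptions M and N1–N3 imply*

$$
\sup_\theta|\widehat{\mathcal R}(\theta)-\mathcal R(\theta)|\xrightarrow{p}0,\qquad \mathcal R(\widehat\theta)\xrightarrow{p}0.
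$$

*If N4 also holds, then $\widehat\beta_{\rm NMMR}(a)\xrightarrow{p}\beta(a)$.*

This contains Theorem 1 of [S]. That theorem additionally assumes complexity conditions for the oracle IPW and AIPW residuals ([S, C.8] and the first clause of [S, C.9]). Here the full-data condition serves all three variants. Appendix B gives the proof.

**Consistency of ProxMAR-DFPV.** The nuisance, approximation, sampling, and penalty errors are

$$
\begin{gathered}
\bar\rho=\max_{1\le\ell\le R}\sup_\omega\|\rho^\ell(\psi_\omega)\|_2,\\
\alpha_1=\sup_\omega\inf_{V,\vartheta}\|V\Phi_\vartheta-\mu_\omega\|_2,\qquad
\alpha_2=\inf_\eta\|\mathbb E(Y-h_\eta\mid L)\|_2,\\
\Delta_1=\max_{1\le\ell\le R}\sup_{\omega,V,\vartheta}\Big|(P_{\mathcal B_\ell}-P)|\widehat T^\ell(\psi_\omega)-V\Phi_\vartheta|^2\Big|,\qquad
\Delta_2=\sup_\eta\big|(P_{\mathcal T}-P)(Y-f_\eta)^2\big|,\\
\Lambda_1=\lambda_1\sup\|V\|_F^2,\qquad \Lambda_2=\lambda_2\sup|u|^2.
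\end{gathered}
$$

**Assumption F1** (Moments; [S, D.1, D.3, D.5]). *We have $\sup_{n,\omega}\|\psi_\omega\|_2<\infty$ and $\sup_{\eta,a}|c_\eta(a,X)|\le B$ a.s., with $B$ independent of $n$. The functions $Y$ and $\Phi_\vartheta$ are square integrable. With probability tending to one, so are all the responses $\widehat T^\ell(\psi_\omega)$.*

**Assumption F2** (Two-stage learning; [S, D.2, D.4, D.5]). *With probability tending to one, (4) is minimized up to $\zeta_1\ge0$ for all $\omega$, and (5) is minimized up to $\zeta_2\ge0$. The quantities $\bar\rho,\alpha_i,\Delta_i,\Lambda_i,\zeta_i$, for $i=1,2$, are $o_p(1)$.*

Set

$$
\gamma_i=(2\Delta_i+\zeta_i+\Lambda_i)^{1/2},\qquad
\mathcal E_1=\alpha_1+2\bar\rho+\gamma_1,\qquad
\mathcal E_2=\alpha_2+2B\mathcal E_1+\gamma_2.
$$

Let $d(\eta)$ be the $L_2(P)$ distance from $h_\eta$ to the set $\mathcal H_0$ of valid square-integrable bridges.

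**Assumption F3** (Stability and transfer; [S, D.6, D.7(ii)]). *There are deterministic $\tau_n,C_{a,n}\ge0$ such that $C_{a,n}\tau_n\mathcal E_2=o_p(1)$ and, for every $\eta$,*

$$
d(\eta)\le\tau_n\|\mathbb E(Y-h_\eta\mid L)\|_2,\qquad |b_a(h_\eta)-\beta(a)|\le C_{a,n}\,d(\eta).
$$

**Theorem 2.** *For each of IMP, IPW, and AIPW, Assumptions M, F1, and F2 imply that, with probability tending to one,*

$$
\sup_\omega\|\widehat\mu_\omega-\mathbb E\{T(\psi_\omega)\mid L\}\|_2\le\mathcal E_1,\qquad
\|\mathbb E(Y\mid L)-\mathbb E\{T(h_{\widehat\eta})\mid L\}\|_2\le\mathcal E_2.
$$

*Both bounds are $o_p(1)$. If F3 also holds, then $\widehat\beta_{\rm DFPV}(a)\xrightarrow{p}\beta(a)$.*

This contains Theorem 2 of [S]. In its notation $\alpha_1^2=\kappa_{1,n}$ and $\alpha_2=\kappa_{2,n}$, so the two bounds are the single-fold forms of [S, Equations 96–97]. Appendix C gives the proof.

## 5 DISCUSSION

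The NMMR analysis in [S] has five lemmas, three propositions, and four theorems, and its first lemma is imported from Kompa et al. (2022). The present proof has one uniform law, proved in full, and three elementary facts shared with DFPV. It uses no U-statistic, concentration inequality, or comparison with a full-data empirical criterion. The saving comes from squaring last: weighting and conditioning act linearly on the means in (3), so one uniform law transfers to every correction.

Several routine devices are retained from [S]: clipping, conditional Jensen for imputation, the nuisance bounds, and Chebyshev's inequality on held-out data. The nuisance and optimization conditions remain hypotheses, as they are there. Verifying them for particular networks and smoothers is a separate problem. Appendix D shows that the argument also covers the U-statistic loss and the dose-response curve, which [S] treats in its appendices.

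## A THREE ELEMENTARY FACTS

The following facts are standard: the product remainder of augmented weighting (Robins et al., 1994), the sample-splitting bound (see Chernozhukov et al., 2018), and the basic inequality for approximate minimizers.

**Lemma A.1** (Remainder). *Under Assumption M, if $s$ and $T_{\pi,m}(s)$ are integrable, then*

$$
\mathbb E\{T_{\pi,m}(s)\mid L^+\}=m_s+\rho_{\pi,m}(s).
$$

*In particular, each oracle correction satisfies $\mathbb E\{T(s)\mid L^+\}=m_s$.*

*Proof.* Conditional independence gives $\mathbb E\{\delta(s-m)\mid L^+\}=e(m_s-m)$. Substitute this in (2). Each oracle pair has $\pi=e$ or $m=m_s$, so its remainder vanishes. □

**Lemma A.2** (Held-out averages). *If a fitted function $G$ is independent of the records in $\mathcal I$ and $\|G\|_2=O_p(1)$, then $(P_{\mathcal I}-P)G=o_p(1)$.*

*Proof.* Chebyshev's inequality, conditional on $G$, gives

$$
\Pr\{|(P_{\mathcal I}-P)G|>t\}\le\Pr(\|G\|_2>C)+\frac{C^2}{t^2|\mathcal I|}.
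$$

Let $n\to\infty$ and then $C\to\infty$. □

**Lemma A.3** (Approximate minimization). *Let $Q,p\ge0$, and suppose $\sup_t|\widehat Q(t)-C-Q(t)|\le\Delta$ for some $C$ independent of $t$. If $\widehat t$ minimizes $\widehat Q+p$ up to $\zeta\ge0$, then for every $t$,*

$$
Q(\widehat t)^{1/2}\le Q(t)^{1/2}+\{2\Delta+\zeta+p(t)\}^{1/2}.
$$

*Proof.* We have $Q(\widehat t)\le\widehat Q(\widehat t)-C+\Delta\le\widehat Q(t)+p(t)+\zeta-C+\Delta\le Q(t)+2\Delta+\zeta+p(t)$. Take square roots. □

## B PROXMAR-NMMR

### B.1 A uniform law for weighted means

The next proof combines (1) with the classical symmetrization and contraction arguments (van der Vaart & Wellner, 1996; Ledoux & Talagrand, 1991), both of which are included. For scalar classes, stability of uniform laws under bounded weights is well known (van der Vaart & Wellner, 2000).

**Lemma B.1.** *Under Assumption N1, every fixed bounded measurable function $w(\Xi)$ satisfies*

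$$
\mathbb E\sup_\theta\|(P_{\mathcal T}-P)(w\,r_\theta\,\varphi)\|_\kappa\longrightarrow0.
$$

*Proof.* Assume $|w|\le1$ and fix $M$. Put $g_\theta=w\,r_{\theta,M}\,\varphi$. For $\xi'\in\operatorname{supp}P$, we have $\langle g_\theta(\cdot),g_\theta(\xi')\rangle=w(\xi')\,wf$ for some $f\in\mathcal S_M$. Thus (1) gives, almost surely,

$$
\sup_\theta\|(P_{\mathcal T}-P)g_\theta\|_\kappa^2\le2\sup_{f\in\mathcal S_M}|(P_{\mathcal T}-P)(wf)|. \tag{7}
$$

Write $S(f)=N^{-1}\sum_{i\in\mathcal T}\sigma_if(\Xi_i)$. With suprema over $\mathcal S_M$,

$$
\mathbb E\sup_f|(P_{\mathcal T}-P)(wf)|
\le2\,\mathbb E\sup_f|S(wf)|
\le2\,\mathbb E\sup_f|S(f)|
\le4\,\mathfrak R_N(\mathcal S_M)+\frac{2M^2}{\sqrt N}. \tag{8}
$$

The three inequalities are justified in order.

1. By Jensen's inequality, replace $P$ by the average over an independent sample. The paired differences are symmetric, so insert random signs and use the triangle inequality.
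2. For fixed data, $(t_i)\mapsto\mathbb E_\sigma\sup_f|\sum_i\sigma_it_if(\Xi_i)|$ is convex on $[-1,1]^N$ and takes the same value at every vertex. That value is therefore its maximum.
3. For any fixed $f_0\in\mathcal S_M$, we have $\sup_f|S(f)|\le\sup_fS(f)+\sup_f\{-S(f)\}+|S(f_0)|$. Both suprema on the right have mean $\mathfrak R_N(\mathcal S_M)$, and $\mathbb E\,S(f_0)^2\le M^4/N$.

Finally, $\|wr_\theta\varphi-g_\theta\|_\kappa\le(F-M)_+$. By (7), (8), and Jensen's inequality, the expectation in the lemma is at most

$$
\big\{8\,\mathfrak R_N(\mathcal S_M)+4M^2/\sqrt N\big\}^{1/2}+2P(F-M)_+.
$$

Let $N\to\infty$ and then $M\to\infty$. □

### B.2 Proof of Theorem 1

**Step 1: the oracle mean.** Every oracle correction has the form $T(r_\theta)=w\,r_\theta+v\,m_{r_\theta}$, where $(w,v)$ is one of

$$
(\delta,\ 1-\delta),\qquad(\delta/e,\ 0),\qquad(\delta/e,\ 1-\delta/e).
$$

These weights are bounded functions of $(L^+,\delta)$. Assumption M gives $m_{r_\theta}=\mathbb E(r_\theta\mid L^+,\delta)$, and the records are independent. Hence

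$$
(P_{\mathcal T}-P)(v\,m_{r_\theta}\varphi)
=\mathbb E\big[(P_{\mathcal T}-P)(v\,r_\theta\varphi)\,\big|\,(L_i^+,\delta_i)_{i\in\mathcal T}\big].
$$

By Jensen's inequality, conditioning cannot increase the expected supremum of the norm. Apply Lemma B.1 to $w$ and to $v$. Since $P\{T(r_\theta)\varphi\}=P(r_\theta\varphi)$ by Lemma A.1, we obtain

$$
\sup_\theta\|P_{\mathcal T}\{T(r_\theta)\varphi\}-P(r_\theta\varphi)\|_\kappa=o_p(1). \tag{9}
$$

**Step 2: the fitted nuisances.** For IMP, $\Gamma_\theta=(1-\delta)(\widehat m_{r_\theta}-m_{r_\theta})$. For IPW, $|\Gamma_\theta|\le F|\widehat e-e|/(\varepsilon\underline e)$. For AIPW, Lemma A.1 gives $P(\Gamma_\theta^\ell\varphi)=P\{\rho^\ell(r_\theta)\varphi\}$. Use Cauchy–Schwarz in the first two cases and the triangle inequality in the third:

$$
\|P_{\mathcal T}(\Gamma_\theta\varphi)\|_\kappa\le
\begin{cases}
\big[P_{\mathcal T}\{(1-\delta)(\widehat m_{r_\theta}-m_{r_\theta})^2\}\big]^{1/2},&\text{IMP},\\[2pt]
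(\varepsilon\underline e)^{-1}(P_{\mathcal T}F^2)^{1/2}\{P_{\mathcal T}(\widehat e-e)^2\}^{1/2},&\text{IPW},\\[2pt]
\max_\ell\big\{\|(P_{\mathcal B_\ell}-P)(\Gamma_\theta^\ell\varphi)\|_\kappa+\|\rho^\ell(r_\theta)\|_1\big\},&\text{AIPW}.
\end{cases}
$$

Each bound is $o_p(1)$ uniformly in $\theta$, by N3 and $P_{\mathcal T}F^2=O_p(1)$. Together with (9), this yields

$$
D_n:=\sup_\theta\|P_{\mathcal T}\{\widehat T(r_\theta)\varphi\}-P(r_\theta\varphi)\|_\kappa=o_p(1).
$$

**Step 3: the criterion and its minimizer.** Since $\|P(r_\theta\varphi)\|_\kappa\le PF$, the representation (3) gives

$$
\sup_\theta|\widehat{\mathcal R}(\theta)-\mathcal R(\theta)|\le D_n(D_n+2PF)=o_p(1).
$$

By N2, $\mathcal R(\theta_0)=0$ and $\lambda|\theta_0|^2\to0$. Lemma A.3 with comparator $\theta_0$ now gives $\mathcal R(\widehat\theta)=o_p(1)$.

**Step 4: the causal mean.** Assume N4. Step 3 and (6) imply $b_a(h_{\widehat\theta})\xrightarrow{p}\beta(a)$. Both $\|\widehat h_a\|_2$ and $\|q\|_2$ are at most $\|F_a\|_2$. Thus $\|\widehat q\|_2=O_p(1)$ whenever $\widehat q$ is used, and the probability floor gives $\|\widehat T^0(\widehat h_a)\|_2=O_p(1)$. By Lemmas A.2 and A.1,

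$$
\widehat\beta_{\rm NMMR}(a)=b_a(h_{\widehat\theta})+P\rho^0(\widehat h_a)+o_p(1).
$$

It remains to check that $\|\rho^0(\widehat h_a)\|_1=o_p(1)$. For AIPW this is part of N4. For IMP the norm is at most $\|\widehat q-q\|_2$. For IPW it is at most $\|F_a\|_2(Pz)^{1/2}$, where $z=(1-e/\widehat e^{\,0})^2\le\underline e^{-2}$. Lemma A.2 and N4 give

$$
Pz=P_{\mathcal I}z+o_p(1)\le\underline e^{-2}P_{\mathcal I}(\widehat e^{\,0}-e)^2+o_p(1)=o_p(1).
$$

This proves the theorem. □

## C PROXMAR-DFPV

*Proof of Theorem 2.* By Lemma A.1, the oracle conditional means in the statement are $\mu_\omega$ and $\mathbb E(h_{\widehat\eta}\mid L)$. Work on the event where the integrability and optimization conditions in F1–F2 hold. The first two steps are deterministic on this event and hold for all parameters at once.

**Stage 1.** Put $p_\ell=|\mathcal B_\ell|/N$ and $\bar\mu_\omega=\sum_\ell p_\ell\,\mathbb E\{\widehat T^\ell(\psi_\omega)\mid L\}$. Lemma A.1 and Jensen's inequality give $\|\bar\mu_\omega-\mu_\omega\|_2\le\bar\rho$. Expanding the square shows that

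$$
\sum_\ell p_\ell\,P|\widehat T^\ell(\psi_\omega)-V\Phi_\vartheta|^2=C_\omega+\|V\Phi_\vartheta-\bar\mu_\omega\|_2^2,
$$

with $C_\omega$ independent of $(V,\vartheta)$. The unpenalized loss in (4) is within $\Delta_1$ of this expression. Lemma A.3 therefore gives $\|\widehat\mu_\omega-\bar\mu_\omega\|_2\le\alpha_1+\bar\rho+\gamma_1$, and so

$$
\sup_\omega\|\widehat\mu_\omega-\mu_\omega\|_2\le\mathcal E_1. \tag{10}
$$

**Stage 2.** Since $\mathbb E(h_\eta\mid L)=c_\eta(A,X)^\top\mu_\omega$, (10) implies $\|f_\eta-\mathbb E(h_\eta\mid L)\|_2\le B\mathcal E_1$ for every $\eta$. Also $P(Y-f_\eta)^2=C+\|\mathbb E(Y\mid L)-f_\eta\|_2^2$, with $C$ independent of $\eta$. A second use of Lemma A.3 gives $\|\mathbb E(Y\mid L)-f_{\widehat\eta}\|_2\le\alpha_2+B\mathcal E_1+\gamma_2$, and so

$$
\|\mathbb E(Y-h_{\widehat\eta}\mid L)\|_2\le\mathcal E_2. \tag{11}
$$

Both $\mathcal E_1$ and $\mathcal E_2$ are $o_p(1)$ by F2.

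**Evaluation.** Iterated expectation gives $b_a(h_{\widehat\eta})=P\{c_{\widehat\eta}(a,X)^\top\mu_{\widehat\omega}\}$. By (10), this is within $B\mathcal E_1$ of $PG_a$. Hence

$$
|\widehat\beta_{\rm DFPV}(a)-\beta(a)|\le|(P_{\mathcal I}-P)G_a|+B\mathcal E_1+|b_a(h_{\widehat\eta})-\beta(a)|. \tag{12}
$$

The first term is $o_p(1)$ by Lemma A.2, because $\|G_a\|_2\le B(\sup_\omega\|\psi_\omega\|_2+\mathcal E_1)=O_p(1)$. By F3 and (11), the last term is at most $C_{a,n}\tau_n\mathcal E_2=o_p(1)$. □

## D ADDITIONAL CONCLUSIONS

Neither main theorem depends on this appendix.

### D.1 The U-statistic loss

Put $H_\theta=P_{\mathcal T}\|\widehat T(r_\theta)\varphi\|_\kappa^2$. The U-statistic obtained by deleting the diagonal is

$$
\widehat{\mathcal R}_U(\theta)=\frac{N\widehat{\mathcal R}(\theta)-H_\theta}{N-1}.
$$

Jensen's inequality gives $0\le\widehat{\mathcal R}(\theta)\le H_\theta$, so $|\widehat{\mathcal R}_U(\theta)-\widehat{\mathcal R}(\theta)|\le H_\theta/(N-1)$. Steps 3 and 4 of Appendix B.2 therefore apply to this loss whenever $\sup_\theta H_\theta=O_p(1)$.

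For IPW, this condition follows from $|\widehat T(r_\theta)|\le F/\underline e$. For IMP, it follows from N3 and $|\widehat T(r_\theta)|\le F+\mathbb E(F\mid L^+)+|\Gamma_\theta|$. For AIPW, it follows from the extra hypothesis $\sup_\theta P_{\mathcal T}\widehat T(r_\theta)^2=O_p(1)$, which [S, Equation 75] imposes for this loss.

### D.2 The dose-response curve

Assume M, F1, and F2. In place of F3, use the conditions of [S, D.6, D.7(i)]:

- The first displayed inequality of F3 holds, and $\tau_n\mathcal E_2=o_p(1)$.
- Every $h\in\mathcal H_0$ has $b_a(h)=\beta(a)$ for $P_A$-almost every $a$. This is the proximal identification formula.
- For $P_A$-almost every $a$, the density $dP_{W,X}/dP_{W,X\mid A=a}$ exists and has $L_2(P_{W,X\mid A=a})$ norm at most a constant $C_{\rm av}$.

For $h\in\mathcal H_0$, Cauchy–Schwarz gives

$$
|b_a(h_\eta)-\beta(a)|^2\le C_{\rm av}^2\,\mathbb E\{(h_\eta-h)^2\mid A=a\}.
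$$

Integrate over $a$ and take the infimum over $h$. The last term of (12) then has $L_2(P_A)$ norm at most $C_{\rm av}d(\widehat\eta)\le C_{\rm av}\tau_n\mathcal E_2=o_p(1)$.

Given the fits, the first term of (12) has second moment at most $B^2(\sup_\omega\|\psi_\omega\|_2+\mathcal E_1)^2/|\mathcal I|$, uniformly in $a$. Fubini's theorem and conditional Markov's inequality make its $L_2(P_A)$ norm $o_p(1)$. Therefore

$$
\|\widehat\beta_{\rm DFPV}-\beta\|_{L_2(P_A)}\xrightarrow{p}0.
$$
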